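\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fF}{\mathfrak{F}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Stochastic realization of Generalized Linear Switched Systems under arbitrary switching: a rank criterion for coercive covariances that are analytic or reset-free}
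\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that the covariance of an output is specified for every switching signal with values in a compact set. We ask when a single uniformly exponentially stable Generalized Linear Switched System, driven by standard white noise, produces all of these covariances. The system matrices may be any continuous functions of the current switching value. We first treat covariances that are coercive (uniformly positive definite) and that either are analytic on a connected switching domain or have no resets. For these, three conditions are necessary and sufficient: the covariance decays, two Hankel ranks are finite, and changing one switching value changes the covariance by a matrix of finite rank. For every compact switching set, we also prove that a coercive covariance is realizable if and only if it is a difference of two realizable ones. Neither hypothesis of the rank criterion can be dropped, and the ranks do not bound the minimal dimension.
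\end{abstract}

\section{Introduction}\label{sect:intro}
Let $\PP\subset\RR^d$ be compact and nonempty. We study systems
\begin{equation}\label{eq:sys}
\mathbf S\left\{
\begin{aligned}
&\mathbf x(t+1)=A(\mu(t))\mathbf x(t)+B(\mu(t))\mathbf u(t)+K(\mu(t))\mathbf v(t)\\
&\mathbf y(t)=C\mathbf x(t)+D\mathbf u(t)+F\mathbf v(t),\qquad t\in\ZZ,
\end{aligned}\right.
\end{equation}
with finite-dimensional state $\mathbf x$, input $\mathbf u$ and noise $\mathbf v$, output $\mathbf y(t)\in\RR^{n_y}$, and switching signal $\mu\in\PP^{\ZZ}$. The matrix functions $A,B,K$ are continuous on $\PP$. For every $\mu$, the noise is white with zero mean and identity covariance.

The entries of $A,B,K$ lie in the span of finitely many functions $\phi_i$. Thus \eqref{eq:sys} is a \emph{Generalized Linear Switched System (GLSS)} in the sense of Rouphael, Mejari, Petreczky and Belkoura \cite{Source}, with switching variables $\phi_i(\mu(t))$. A finite set $\PP$ gives switched systems, and a continuum gives linear parameter-varying (LPV) systems with static dependence. We do not prescribe the functions $\phi_i$.

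\textbf{Context and motivation:}
A model is identified in one experiment and then used with other switching signals. This is the motivation given in \cite{Source}. There the output is split into a deterministic and a stochastic component, and an innovation form is constructed for a class of switching processes that includes Markov chains.

The matrices of that innovation form are determined by covariances averaged over the switching process. They need not describe the output for a given switching signal. For example, let
\[
\mathbf y(t)=\mathbf v_1(t)+\bm\mu(t-1)\mathbf v_2(t-1),
\]
where $\bm\mu$ is i.i.d., uniform on $[-1,1]$ and independent of $\mathbf v$. This output is its own innovation, so its minimal innovation form has dimension zero. The conditional variance $1+\bm\mu(t-1)^2$ has been absorbed into the noise, and the matrices say nothing about it.

To keep this information one must realize the whole family of covariances $\Lambda_\mu(t,s)=E[\mathbf y(t)\mathbf y(s)^T]$, $\mu\in\PP^\ZZ$, with a noise whose covariance does not depend on $\mu$. The basic question is which families arise from a system \eqref{eq:sys}. For linear time-invariant (LTI) systems the answer is positivity, decay and finite Hankel rank \cite{LP}. The classical construction uses the Kalman filter. It does not answer our question, because the Kalman gain and the innovation variance generally depend on the entire past of $\mu$.

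\textbf{Contribution:}
We answer the question for uniformly exponentially stable systems and coercive covariances that are analytic or reset-free (Theorem~\ref{thm:main}). Besides decay and finite Hankel ranks, exactly one more condition is needed: \emph{changing one value of $\mu$ must change the infinite matrix $\Lambda_\mu$ by finite rank.} This condition has no LTI counterpart. The resulting realization is valid for all switching signals, so no stationarity or Markov property is required of a switching process (Corollary~\ref{cor:proc}).

For every compact $\PP$, we show that a coercive covariance is realizable as soon as it is a difference of realizable ones (Theorem~\ref{thm:diff}). Finally, Theorem~\ref{thm:sharp} shows that both hypotheses of the rank criterion are needed. In particular, for three modes with a reset, realizability of a coercive covariance can depend on whether an angle is a rational multiple of $\pi$.

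\textbf{Related work:}
The closest results are the wide-sense realization theory of Petreczky and Vidal \cite{PV} and its extensions to systems with inputs \cite{Source,Min}. They concern one fixed switching process and allow the noise to depend on its past. They require only mean-square stability, so our results do not contain theirs. Cox and T\'oth \cite{CT} study innovation forms with dynamic dependence, and observe that extra states can sometimes make the dependence static. Under its hypotheses, Theorem~\ref{thm:main} says exactly when the covariance of such a model has a static realization, extra noise channels being allowed. We know of no earlier necessary and sufficient condition for this problem. The deterministic component is covered by \cite{Sontag,PTM,PORD}, and Lemma~\ref{lem:hankel} below comes from that theory.

Several other ingredients are adapted from known ideas. Lemma~\ref{lem:kyp} combines the classical minimal solution of the positive real inequalities \cite{LP} with the finite-path-dependent certificates of Lee and Dullerud \cite{LD}. For finite $\PP$, Theorem~\ref{thm:diff} is a short step from their method. Lemma~\ref{lem:prod} is an explicit form of the partition-of-unity proof that commutative $C^*$-algebras are nuclear. The examples in Theorem~\ref{thm:sharp} borrow the exponential cone from Fanizza, Lumbreras and Winter \cite{FLW}, and irrational rotations from the theory of hidden Markov models \cite{FR}. The main new step is the passage from the finite-rank condition to a noise model of finite memory (Lemmas~\ref{lem:sat} and~\ref{lem:indef}).

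\section{Preliminaries}\label{sect:prelim}

\textbf{Finite and infinite sequences:}
Let $\PP^*$ be the set of finite words over $\PP$, including the empty word $\epsilon$. A \emph{past} is a sequence $p=(p(r))_{r<0}$ in $\PP$, and a \emph{future} is a sequence $\eta=(\eta(r))_{r\ge0}$. The sets $\PP^-$ of pasts, $\PP^\NN$ of futures and $\PP^\ZZ$ of signals carry the product topology.

We write $\mu[s,t)$ for the word $\mu(s)\cdots\mu(t-1)$, and $\mu^t$ for the past $r\mapsto\mu(t+r)$. The same notation applies to one-sided sequences when it makes sense. For a word $w$, the past obtained by appending $w$ to $p$ is $pw$, and the future obtained by prefixing $w$ to $\eta$ is $w\eta$. The signal with past $p$ and future $\eta$ is $p.\eta$. We write $p.w$ when only the first $|w|$ letters of the future matter.

\textbf{Notation for matrices:}
For $w=\sigma_1\cdots\sigma_k$ put $A_w=A(\sigma_k)\cdots A(\sigma_1)$, and put $A_\epsilon=I$. The pair $(A,C)$ and the system \eqref{eq:sys} are \emph{stable} if $\|A_w\|\le c\rho^{|w|}$ for all $w\in\PP^*$, for some $c>0$ and $0<\rho<1$. The state of a stable system is always taken to be the series
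\[
\mathbf x(t)=\sum_{s<t}A_{\mu[s+1,t)}\big(B(\mu(s))\mathbf u(s)+K(\mu(s))\mathbf v(s)\big).
\]
The space of symmetric $n\times n$ matrices is $\mathbb S^n$. The rank of an infinite matrix is the supremum of the ranks of its finite submatrices.

\textbf{Covariance kernels:}
The following definition lists the evident properties of the output covariance of a stable system.

\begin{Definition}[Kernel]
A \emph{kernel} is a family of $n_y\times n_y$ matrices $\Lambda_\mu(t,s)$, $\mu\in\PP^\ZZ$, $t,s\in\ZZ$, such that
\[
\Lambda_\mu(t,s)=\Lambda_\mu(s,t)^T,\qquad \Lambda_{\mu(\cdot+1)}(t,s)=\Lambda_\mu(t+1,s+1),
\]
and such that $\Lambda_\mu(t,s)$ is continuous in $\mu$ and depends only on the values $\mu(r)$ with $r<\max(t,s)$.

The kernel is \emph{coercive} if there is $\varepsilon>0$ such that all finite principal submatrices of $\Lambda_\mu-\varepsilon I$ are positive semidefinite, for all $\mu$. It is \emph{realizable} if there is a stable system \eqref{eq:sys} whose output for $\mathbf u=0$ has covariance $\Lambda_\mu$ for every $\mu$.
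\end{Definition}

Coercivity holds, for instance, whenever the output contains an independent white measurement noise with a fixed nonsingular covariance.

\textbf{Hankel ranks:}
A kernel has two kinds of memory: past outputs are correlated with future outputs, and past switching values affect future covariances. We attach a Hankel matrix to each, and describe it by its column space.

Let $\cO$ be the span of the columns of the functions
\[
\PP^*\ni w\mapsto\Lambda_{p.w}(|w|,s),\qquad p\in\PP^-,\ s\le0 .
\]
An \emph{array} is a family $\Delta=\{\Delta_\eta(t,s)\}$ of $n_y\times n_y$ matrices indexed by $\eta\in\PP^\NN$ and $t,s\ge0$. Each past $p$ defines the array $(\Gamma_p)_\eta(t,s)=\Lambda_{p.\eta}(t,s)$. Put
\[
\cG=\operatorname{span}\{\Gamma_p\mid p\in\PP^-\},\qquad
\cZ=\operatorname{span}\{\Gamma_p-\Gamma_{p'}\mid p,p'\in\PP^-\}.
\]
We call $\dim\cO$ and $\dim\cG$ the \emph{Hankel ranks} of $\Lambda$.

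Words act on arrays by $(M_w\Delta)_\eta(t,s)=\Delta_{w\eta}(t+|w|,s+|w|)$. Since $M_w\Gamma_p=\Gamma_{pw}$, the spaces $\cG$ and $\cZ$ are invariant. Given a pair $(A,C)$ of dimension $n$, define a linear map $\cK$ from $\mathbb S^n$ to arrays by
\[
\cK(X)_\eta(t,s)=CA_{\eta[0,t)}XA_{\eta[0,s)}^TC^T .
\]
It describes the effect of adding $X$ to the state covariance at time zero, and it satisfies
\begin{equation}\label{eq:inter}
M_w\cK(X)=\cK(A_wXA_w^T).
\end{equation}

\textbf{Assumptions on the dependence on the switching signal:}
The rank criterion applies to two classes of kernels.

\begin{Definition}[Analytic kernel]
A kernel is \emph{analytic} if $\PP$ is the closure of a connected open set $\Omega\subset\RR^d$, and each $\Lambda_\mu(t,s)$ is real analytic on $\Omega$ as a function of any one value $\mu(r)$, the other values being fixed.
\end{Definition}

\begin{Definition}[Reset-free kernel]
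A kernel is \emph{reset-free} if, whenever $\Delta\in\cZ$ and $M_w\Delta=0$ for some word $w$, we have $M_w\Delta=0$ for all sufficiently long words $w$.
\end{Definition}

The first class contains the kernels of stable LPV systems on such a set $\PP$ with affine, polynomial or pole-free rational coefficients. Intuitively, the second definition says that no word erases a trace of the past which other words can preserve indefinitely. It places no restriction on $\PP$. It holds for every stable system with all $A(\sigma)$ invertible, such as a sampled continuous-time system. Indeed, in that case $\cZ\subseteq\im\cK$. By \eqref{eq:inter}, $M_w$ maps the finite-dimensional space $\im\cK$ onto itself, so it is injective there.

\section{Main result}\label{sect:main}

\begin{Theorem}[Existence of a realization]\label{thm:main}
Let $\Lambda$ be a coercive kernel which is analytic or reset-free. Then $\Lambda$ is realizable if and only if the following conditions hold.
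\begin{itemize}
\item[\textbf{(C1)}] $\sup_\mu\|\Lambda_\mu(k,0)\|\to0$ as $k\to\infty$.
\item[\textbf{(C2)}] Both Hankel ranks of $\Lambda$ are finite.
\item[\textbf{(C3)}] $\Lambda_\mu-\Lambda_{\mu'}$ has finite rank whenever $\mu$ and $\mu'$ differ at only one time.
\end{itemize}
In that case there is a realization consisting of a block of dimension $\dim\cO$, fed by finitely many switched delay lines. If $\Lambda$ is analytic, its coefficients can be chosen analytic on $\Omega$.
\end{Theorem}

The proof is given in Section~\ref{app:main}. If $\PP$ is a single point, then (C3) is vacuous and we recover the LTI theorem for coercive covariances. In general (C3) does not follow from the other assumptions.

\begin{Example}\label{ex:c3}
Let $\PP=[0,1]$ and $n_y=1$. Let $\Lambda_\mu$ be diagonal, with $\Lambda_\mu(t,t)=1+\sum_{k\ge1}2^{-k}\mu(t-k)$. This kernel is analytic and coercive, it satisfies (C1), and its Hankel ranks are $1$ and $2$. Changing $\mu(0)$ changes infinitely many diagonal entries. Hence no stable GLSS realizes it, although its variance is generated by a first-order filter.
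\end{Example}

Intuitively, a switching value can influence later outputs only through the state, and this forces (C3). The converse is the substance of Theorem~\ref{thm:main}. One part of its proof needs neither analyticity nor the absence of resets, and gives the following result.

\begin{Theorem}[Arbitrary switching sets]\label{thm:diff}
For every compact $\PP$, a coercive kernel is realizable if and only if it is the difference of two realizable kernels.
\end{Theorem}

The proof is given in Section~\ref{app:diff}. We next restore the input and pass from covariances to processes. We call $g:\PP^*\to\RR^{n_y\times n_u}$ a \emph{stable impulse response} if it is continuous on each $\PP^k$, if $\sup_{|w|=k}\|g(w)\|\to0$, and if the columns of its shifts $w\mapsto g(w'w)$, $w'\in\PP^*$, span a finite-dimensional space.

\begin{Corollary}[Arbitrary input and switching processes]\label{cor:proc}
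Let $\Lambda$ satisfy the hypotheses of Theorem~\ref{thm:main} and (C1)--(C3), and let $g$ be a stable impulse response. Then there is one stable GLSS $\mathbf S$ with the following property.

Let $(\mathbf u,\bm\mu,\mathbf y)$ be any processes with $\bm\mu(t)\in\PP$ and $\sup_tE\|\mathbf u(t)\|<\infty$. Suppose that, given $(\mathbf u,\bm\mu)$, the process $\mathbf y$ is Gaussian with covariance $\Lambda_{\bm\mu}$ and mean
\[
\mathbf y^d(t)=\sum_{s\le t}g(\bm\mu[s,t))\mathbf u(s).
\]
Then, on an extension of the probability space, $\mathbf y$ is the output of $\mathbf S$ for an i.i.d.\ standard Gaussian noise $\mathbf v$ independent of $(\mathbf u,\bm\mu)$.
\end{Corollary}

\begin{proof}
Lemma~\ref{lem:hankel} gives a stable noiseless system with impulse response $g$, and Theorem~\ref{thm:main} gives a realization of $\Lambda$. Let $\mathbf S$ be their parallel connection. Drive it by $(\mathbf u,\bm\mu)$ and an independent i.i.d.\ standard Gaussian noise $\mathbf v'$. By stability all series converge almost surely, and the resulting triple $(\mathbf u,\bm\mu,\mathbf y')$ has the law of $(\mathbf u,\bm\mu,\mathbf y)$.

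We use the transfer theorem \cite[Corollary 6.11]{Kal}. If $f$ is a measurable map between Borel spaces and $\xi$ has the law of $f(\zeta')$, then on an extension $\xi=f(\zeta)$ almost surely, for some $\zeta$ with the law of $\zeta'$. Apply it with $\xi=(\mathbf u,\bm\mu,\mathbf y)$, $\zeta'=(\mathbf u,\bm\mu,\mathbf v')$ and $f(\zeta')=(\mathbf u,\bm\mu,\mathbf y')$.
\end{proof}

If the law of $\bm\mu$ has full support in $\PP^\ZZ$, then by continuity the conditional covariance in this one experiment determines $\Lambda$. A stable system that reproduces it therefore has the correct output covariance for every switching signal.

\begin{Corollary}[Lossless completion]
Let $H_\mu$ be the operator $u\mapsto y$ on $\ell^2$ of a stable noiseless GLSS, and assume $\sup_\mu\|H_\mu\|<1$. Then there is a stable noiseless GLSS whose operator $H'_\mu$ satisfies $H_\mu H_\mu^T+H'_\mu (H'_\mu)^T=I$ for all $\mu$.
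\end{Corollary}

\begin{proof}
The kernels $I$ and $H_\mu H_\mu^T$ are realizable, and their difference is coercive. Apply Theorem~\ref{thm:diff} and regard the noise of the realization as an input.
\end{proof}

\begin{Remark}[Affine dependence]
In Theorem~\ref{thm:main} one cannot ask for coefficients that are affine in $\mu$. On $\PP=[-1,1]$, white noise with variance $2-\mu(t-1)^2$ satisfies all of its conditions. But if $A$ and $K$ are affine, the variance of $\mathbf y(t)$ is convex in $\mu(t-1)$.
\end{Remark}

The last theorem shows that neither hypothesis of Theorem~\ref{thm:main} can be removed.

\begin{Theorem}[Sharpness]\label{thm:sharp}
There are two families of scalar kernels that satisfy (C1)--(C3), with all the ranks in (C2) and (C3) at most $5$, and that have the following properties.
\begin{enumerate}
\item The kernels $\Lambda^\delta$, $\delta\ge0$, over $\PP=[0,1]$ are analytic and positive semidefinite. The kernel $\Lambda^0$ is not realizable. For $\delta>0$ the kernel $\Lambda^\delta$ is coercive and realizable, but its minimal state dimension tends to infinity as $\delta\to0$.
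\item The kernels $\Lambda^\omega$, $\omega\in\RR$, over a set of three modes are coercive. The kernel $\Lambda^\omega$ is realizable if and only if $\omega/\pi$ is rational.
\end{enumerate}
\end{Theorem}

The proof is given in Section~\ref{app:sharp}.

\section{Conclusion}
A coercive kernel that is analytic or reset-free is generated by a stable GLSS, for all switching signals at once, exactly when it decays, has finite Hankel ranks, and changes by finite rank when one switching value changes. With resets these conditions are no longer sufficient, but a coercive kernel is still realizable whenever it is a difference of realizable kernels. We have not determined the minimal dimension, which the ranks do not bound. Prescribed basis functions and mean-square stable realizations also remain to be treated.

\section{Appendix: Proofs of Theorems \ref{thm:main}, \ref{thm:diff} and \ref{thm:sharp}}

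\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
After proving necessity, we represent $\Lambda$ by a formal noise whose covariance has finite memory but may be indefinite. We then make that covariance positive definite, and finally generate the noise by delay lines.

In the analytic case, let $\fF$ be the algebra of continuous functions on $\PP$ that are analytic on $\Omega$. Otherwise let $\fF$ be the algebra of all continuous functions on $\PP$. In both cases $\fF$ contains the restrictions of analytic functions on $\RR^d$, and the square roots of its strictly positive elements. We repeatedly use the following elementary fact.
\begin{itemize}
\item[\textbf{(E)}] Every linear functional on a finite-dimensional space of functions is a finite linear combination of evaluations of entries at points.
\end{itemize}

Let $(A,C)$ be a stable pair of dimension $n$. A \emph{weight} is a continuous function $Q:\PP^-\to\mathbb S^n$. It is \emph{separable} if, for some $m\ge1$, it is a finite sum of terms
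\[
f_1(p(-m))\cdots f_m(p(-1))E,\qquad f_i\in\fF,\ E\in\mathbb S^n .
\]
Define
\begin{equation}\label{eq:lyap}
(\cD X)(p\sigma)=X(p\sigma)-A(\sigma)X(p)A(\sigma)^T,\qquad
X_Q(p)=\sum_{r\le0}A_{p[r,0)}Q(p^r)A_{p[r,0)}^T .
\end{equation}
By stability, $X_Q$ is continuous and is the only bounded solution of $\cD X=Q$. Each weight defines a kernel
\begin{equation}\label{eq:LQ}
\Lambda[Q]_\mu(t,s)=\sum_{r\le\min(t,s)}CA_{\mu[r,t)}Q(\mu^r)A_{\mu[r,s)}^TC^T .
\end{equation}
Equivalently,
\begin{equation}\label{eq:LQ2}
\Lambda[Q]_\mu(t,s)=CA_{\mu[s,t)}X_Q(\mu^s)C^T,\qquad t\ge s .
\end{equation}
In particular $\Lambda[Q]$ depends on $Q$ only through $X_QC^T$. Its entries decay exponentially away from the diagonal, uniformly in $\mu$, so the operators $\Lambda[Q]_\mu$ on $\ell^2$ are uniformly bounded.

\begin{Lemma}\label{lem:nec}
Every realizable kernel equals $\Lambda[Q]$ for some stable pair and some constant weight $Q$. For this pair $\cZ\subseteq\im\cK$, and (C1)--(C3) hold.
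\end{Lemma}

\begin{proof}
Take $(\mathbf x,\mathbf v)$ as the new state. This gives the stable pair
$\big(\left[\begin{smallmatrix}A&K\\0&0\end{smallmatrix}\right],[\,C\ \ F\,]\big)$
and the weight $Q=\diag(0,I)$. Rename this pair $(A,C)$, and let $n$ be its dimension.

By \eqref{eq:LQ2}, condition (C1) holds and every element of $\cO$ has the form $w\mapsto CA_w\xi$. For $\mu=p.\eta$ and $t,s\ge0$, the terms of \eqref{eq:LQ} with $r>0$ do not depend on $p$. Therefore
\begin{equation}\label{eq:diff}
\Gamma_p-\Gamma_{p'}=\cK\big(X_Q(p)-X_Q(p')\big).
\end{equation}
This proves $\cZ\subseteq\im\cK$, and (C2) follows.

For (C3) we may assume that $\mu=p.\eta$ and $\mu'=p'.\eta$ differ only at time $-1$. Then $\Lambda_\mu-\Lambda_{\mu'}$ vanishes for $t,s<0$. By \eqref{eq:LQ2} and \eqref{eq:diff}, its block row at time $t\ge0$ is $CA_{\eta[0,t)}$ times a matrix independent of $t$. These rows together have rank at most $n$. By symmetry the whole matrix has rank at most $2n$.
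\end{proof}

The next lemma is known; see \cite{Sontag} and \cite[Theorem 3.1]{PORD}. We include its proof to keep track of the class $\fF$.

\begin{Lemma}\label{lem:hankel}
Let $\mathcal V$ be an $n$-dimensional space of functions $\PP^*\to\RR^{n_y}$ which is invariant under the shifts $o\mapsto o(\sigma\,\cdot)$. Assume that each $o\in\mathcal V$ has entries in $\fF$ as a function of any one letter, and that $\sup_{|w|=k}\|o(w)\|\to0$. Then there is a stable pair $(A,C)$, with entries in $\fF$, such that $\xi\mapsto(w\mapsto CA_w\xi)$ is an isomorphism from $\RR^n$ onto $\mathcal V$.

In particular, every stable impulse response is the impulse response of a stable GLSS.
\end{Lemma}

\begin{proof}
Let the columns of $O(\cdot)$ be a basis of $\mathcal V$. Invariance gives unique matrices $A(\sigma)$ with $O(\sigma w)=O(w)A(\sigma)$. Hence $O(w)=CA_w$, where $C=O(\epsilon)$.

Choose words $w_1,\dots,w_l$ such that the matrix obtained by stacking the $O(w_i)$ has a left inverse. Since $O(ww_i)=O(w_i)A_w$, the entries of $A_w$ are fixed linear combinations of the entries of the $O(ww_i)$. Thus $A$ has entries in $\fF$, and $\sup_{|w|=k}\|A_w\|\to0$. This supremum is submultiplicative in $k$, so it decays exponentially.

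For a stable impulse response $g$, apply this to the span of the columns of its shifts, with $\fF$ the continuous functions. We get $g(w)=CA_wE$ for a constant matrix $E$. Take $D=CE$ and $B(\sigma)=A(\sigma)E$.
\end{proof}

In the next two lemmas, $\Lambda$ satisfies the hypotheses of Theorem~\ref{thm:main} and (C1)--(C3). The shift by $\sigma$ takes the generator of $\cO$ indexed by $(p,s)$ to the one indexed by $(p\sigma,s-1)$. By (C1) and (C2), Lemma~\ref{lem:hankel} therefore applies to $\cO$. Let $(A,C)$ be the resulting pair, of dimension $n=\dim\cO$. There are unique matrices $G(p)$ with $\Lambda_{p.w}(|w|,0)=CA_wG(p)$ for all $w$, and so
\begin{equation}\label{eq:G}
\Lambda_\mu(t,s)=CA_{\mu[s,t)}G(\mu^s),\qquad t\ge s .
\end{equation}
By coercivity $CG(p)$ is positive definite. Hence $C$ has full row rank.

\begin{Lemma}\label{lem:sat}
There is $N$ such that $M_w\cZ\subseteq\im\cK$ for all words $w$ of length $N$.
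\end{Lemma}

\begin{proof}
\emph{Step 1: $\Delta_\eta$ has finite rank for all $\Delta\in\cZ$ and all $\eta$.}
Let $\cZ'\subseteq\cZ$ be the span of those $\Gamma_p-\Gamma_{p'}$ for which $p$ and $p'$ differ at one time. By telescoping, $\cZ'$ contains these differences whenever $p$ and $p'$ differ at finitely many times. Being finite-dimensional, it is closed under pointwise limits. Continuity of $\Lambda$ gives $\cZ'=\cZ$, and the claim follows from (C3).

\emph{Step 2: for each $\Delta\in\cZ$ there are $k\ge1$ and a nonempty relatively open $U\subseteq\PP^k$ such that $M_w\Delta\in\im\cK$ for all $w\in U$.}
The closed sets $\{\eta\mid\rank\Delta_\eta\le r\}$, $r\in\NN$, cover the compact metrizable space $\PP^\NN$. By Baire's theorem, the rank is bounded on some nonempty open set $V$. Choose $\eta_0\in V$ at which it takes its largest value $r_0$ on $V$.

Some minor of $\Delta_{\eta_0}$ of order $r_0$ is nonzero, and it stays nonzero near $\eta_0$. We can therefore find $k$ and a nonempty open $U\subseteq\PP^k$ such that the minor involves only times less than $k$, and such that for all $w\in U$ and all $\eta$ we have $w\eta\in V$ and the minor is nonzero at $w\eta$.

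Fix $w\in U$, and split the times into those less than $k$ and the rest:
\[
\Delta_{w\eta}=\begin{bmatrix}\Delta_{11}&\Delta_{21}^T\\ \Delta_{21}&(M_w\Delta)_\eta\end{bmatrix}.
\]
Both $\Delta_{11}$ and the whole matrix have rank $r_0$. So the second block column equals the first one multiplied by some matrix $Z$. It follows that $\Delta_{21}=Z^T\Delta_{11}$ and
\[
(M_w\Delta)_\eta=Z^T\Delta_{11}Z=\Delta_{21}\Delta_{11}^\dagger\Delta_{21}^T,
\]
where $\dagger$ denotes the pseudoinverse. The block $\Delta_{11}$ does not depend on $\eta$. Since $\Delta$ is a linear combination of arrays $\Gamma_p$, formula \eqref{eq:G} shows that the block row of $\Delta_{21}$ at time $k+t$ is $CA_{\eta[0,t)}Y$, with $Y$ independent of $t$ and $\eta$. Hence $M_w\Delta=\cK(Y\Delta_{11}^\dagger Y^T)$.

\emph{Step 3: passage to all words.}
Let $\cZ_0$ be the subspace of those $\Delta\in\cZ$ for which $M_w\Delta\in\im\cK$ for all sufficiently long $w$. It is invariant, and by \eqref{eq:inter} it contains $\cZ\cap\im\cK$. As $\cZ$ is finite-dimensional, it suffices to prove $\cZ_0=\cZ$. Fix $\Delta\in\cZ$, and take $k$ and $U$ from Step 2.

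Suppose that $\Lambda$ is analytic. Let $\ell$ be a finite linear combination of evaluations that vanishes on $\im\cK$. The function $w\mapsto\ell(M_w\Delta)$ on $\PP^k$ is continuous, is analytic in each letter, and vanishes on $U$. The set $U$ contains a product of nonempty open subsets of $\Omega$. Applying the identity theorem to one letter at a time shows that the function vanishes on $\PP^k$. By (E), the functionals $\ell$ separate $\im\cK$ from any array outside it. So $M_w\Delta\in\im\cK$ for all $w\in\PP^k$, and $\Delta\in\cZ_0$ by \eqref{eq:inter}.

Suppose that $\Lambda$ is reset-free. Let $\mathcal N\subseteq\cZ_0$ be the invariant subspace of elements of $\cZ$ annihilated by all sufficiently long words. If $\Delta'\in\cZ$ and $M_\sigma\Delta'\in\mathcal N$, then some word annihilates $\Delta'$, so $\Delta'\in\mathcal N$. Thus each $M_\sigma$ is injective, and hence surjective, on $\cZ/\mathcal N$. It is then surjective, and hence injective, on $\cZ/\cZ_0$. For $w\in U$ we have $M_w\Delta\in\cZ_0$, and therefore $\Delta\in\cZ_0$.
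\end{proof}

\begin{Lemma}\label{lem:indef}
There is a separable weight $Q_0$ such that $\Lambda=\Lambda[Q_0]$.
\end{Lemma}

\begin{proof}
For each $\Delta\in\cG+\im\cK$ there is a unique matrix $\widehat G(\Delta)$ with
\[
\Delta_\eta(t,0)=CA_{\eta[0,t)}\widehat G(\Delta)\qquad\text{for all }\eta,t .
\]
It depends linearly on $\Delta$, and $\widehat G(\Gamma_p)=G(p)$, $\widehat G(\cK(X))=XC^T$. We claim that there is a linear map $L:\cG+\im\cK\to\mathbb S^n$ such that
\begin{equation}\label{eq:L}
L(\Delta)C^T=\widehat G(\Delta)\ \text{ for all }\Delta,\qquad
\cK(L(\Delta))=\Delta\ \text{ for }\Delta\in\im\cK .
\end{equation}
On $\im\cK$ take any linear right inverse of $\cK$; both identities then hold. On a complement of $\im\cK$ take
\[
L(\Delta)=\widehat G(C^\dagger)^T+C^\dagger\widehat G^T-C^\dagger C\widehat G(C^\dagger)^T,\qquad \widehat G=\widehat G(\Delta).
\]
Here $CC^\dagger=I$, and $C\widehat G=\Delta_\eta(0,0)$ is symmetric. So $L(\Delta)$ is symmetric and $L(\Delta)C^T=\widehat G$, which proves the claim.

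Put $\widetilde X(p)=L(\Gamma_p)$ and $\widetilde Q=\cD\widetilde X$. These functions are continuous by (E). Since $X_{\widetilde Q}C^T=\widetilde XC^T=G$, formulas \eqref{eq:LQ2} and \eqref{eq:G} give $\Lambda=\Lambda[\widetilde Q]$.

It remains to remove the dependence of $\widetilde Q$ on the remote past. Fix a past $p_*$ and take $N$ from Lemma~\ref{lem:sat}. For $|w|=N$ and $\sigma\in\PP$ define
\[
Q_0(pw\sigma)=\widetilde Q(p_*w\sigma)=L(M_\sigma M_w\Gamma_{p_*})-A(\sigma)L(M_w\Gamma_{p_*})A(\sigma)^T .
\]
By (E), the matrix of $M_\sigma$ in a basis of $\cG$ has entries in $\fF$ as functions of $\sigma$. Hence $Q_0$ is separable.

The array $\Delta=M_w(\Gamma_p-\Gamma_{p_*})$ lies in $\im\cK$, and so does $M_\sigma\Delta$. We have
\[
(\widetilde Q-Q_0)(pw\sigma)=L(M_\sigma\Delta)-A(\sigma)L(\Delta)A(\sigma)^T .
\]
By \eqref{eq:inter} and \eqref{eq:L}, the image of this matrix under $\cK$ is $M_\sigma\Delta-M_\sigma\Delta=0$. Each term of the sum \eqref{eq:LQ} for the weight $\widetilde Q-Q_0$ is a block of the array $\cK((\widetilde Q-Q_0)(\mu^r))$, so it vanishes. Thus $\Lambda[Q_0]=\Lambda[\widetilde Q]=\Lambda$.
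\end{proof}

In the remaining lemmas, $(A,C)$ is any stable pair with entries in $\fF$.

\begin{Lemma}\label{lem:kyp}
If $Q_0$ is separable and $\Lambda[Q_0]$ is coercive, then $\Lambda[Q_0]=\Lambda[Q]$ for a separable weight $Q$ that is positive definite everywhere.
\end{Lemma}

\begin{proof}
The operators $\Lambda[I]_\mu$ are uniformly bounded, so $\Lambda'=\Lambda[Q_0-\delta I]$ is coercive for some $\delta>0$. Put $G'=X_{Q_0-\delta I}C^T$. On $\mathcal H=\ell^2(\ZZ_{\le0};\RR^{n_y})$ consider the operators
\[
T_p=\big(\Lambda'_{p.\epsilon}(t,s)\big)_{t,s\le0},\qquad
R_pa=\sum_{s\le0}A_{p[s,0)}G'(p^s)a(s)\in\RR^n .
\]
Both $T_p$ and $T_p^{-1}$ are bounded uniformly in $p$. Define $Y(p)=R_pT_p^{-1}R_p^T$. We need three properties of $Y$.

First, $Y$ is continuous. The entries of $R_p$ and $T_p$ are continuous and satisfy uniform exponential bounds. So $R_p$ is continuous in norm and $T_p$ is strongly continuous. The identity $T_{p'}^{-1}-T_p^{-1}=T_{p'}^{-1}(T_p-T_{p'})T_p^{-1}$ shows that $T_p^{-1}$ is strongly continuous as well.

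Second, $YC^T=G'$. Let $\iota:\RR^{n_y}\to\mathcal H$ be the inclusion at time $0$. By \eqref{eq:LQ2} we have $CR_p=\iota^TT_p$. Hence $Y(p)C^T=R_p\iota=G'(p)$.

Third, $\cD Y\succeq0$. For $\xi\in\RR^n$,
\[
\xi^TY(p\sigma)\xi=\max_{a\in\mathcal H}\big(2\xi^TR_{p\sigma}a-\langle a,T_{p\sigma}a\rangle\big).
\]
Restrict the maximum to $a(0)=0$, and put $\tilde a(s)=a(s-1)$ for $s\le0$. Then $R_{p\sigma}a=A(\sigma)R_p\tilde a$ and $\langle a,T_{p\sigma}a\rangle=\langle\tilde a,T_p\tilde a\rangle$. So the restricted maximum equals $\xi^TA(\sigma)Y(p)A(\sigma)^T\xi$, as required.

Now put $Z=Y+\delta X_I-X_{Q_0}$. By these three properties, $Z$ is continuous, it takes values in the linear space $\mathcal X=\{X\in\mathbb S^n\mid XC^T=0\}$, and
\[
Q_0+\cD Z=\cD Y+\delta I\succeq\delta I .
\]
Apply the Stone--Weierstrass theorem to the coordinates of $Z$ in a basis of $\mathcal X$. It approximates $Z$ uniformly by $\mathcal X$-valued polynomials $Z'$ in finitely many of the values $p(r)$. The map $\cD$ is bounded in the uniform norm, so $Q=Q_0+\cD Z'\succeq(\delta/2)I$ for a close enough $Z'$. This weight is separable. Finally $X_Q=X_{Q_0}+Z'$, so $X_QC^T=X_{Q_0}C^T$ and $\Lambda[Q]=\Lambda[Q_0]$.
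\end{proof}

\begin{Lemma}\label{lem:prod}
Let $Q$ be a separable, everywhere positive definite weight, viewed as a function of the last $m$ letters $\sigma_1,\dots,\sigma_m$. Then $Q$ is a finite sum
\begin{equation}\label{eq:prod}
Q=\sum_j\varphi_{j,1}(\sigma_1)\cdots\varphi_{j,m}(\sigma_m)S_j
\end{equation}
with strictly positive $\varphi_{j,i}\in\fF$ and constant matrices $S_j\succeq0$.
\end{Lemma}

\begin{proof}
By compactness $Q\succeq\delta I$ for some $\delta>0$. Write $Q=\sum_{k=1}^l\prod_{i=1}^mf_{k,i}(\sigma_i)E_k$ with $\|E_k\|\le1$. For a finite set $\mathcal T\subseteq\PP$ and $\kappa>0$, put
\[
\chi_\tau(\sigma)=\frac{e^{-\kappa\|\sigma-\tau\|^2}}{\sum_{\tau'\in\mathcal T}e^{-\kappa\|\sigma-\tau'\|^2}},\qquad
Jf=\sum_{\tau\in\mathcal T}f(\tau)\chi_\tau .
\]
The functions $\chi_\tau\in\fF$ are strictly positive and sum to one, so $\|Jf\|_\infty\le\|f\|_\infty$. By choosing $\mathcal T$ sufficiently dense and then $\kappa$ large, we can make all the numbers $\|f_{k,i}-Jf_{k,i}\|_\infty$ as small as we wish.

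Let $Q'$ be obtained by applying $J$ to each variable of $Q$. Then
\[
Q'-\delta I=\sum_{\tau_1,\dots,\tau_m\in\mathcal T}\ \prod_{i=1}^m\chi_{\tau_i}(\sigma_i)\,\big(Q(\tau_1,\dots,\tau_m)-\delta I\big)
\]
has the form \eqref{eq:prod}. It remains to treat $\delta I+Q-Q'$.

Replacing one factor at a time writes $Q-Q'$ as a sum of $lm$ products, each containing a factor $f_{k,i}-Jf_{k,i}$. Put $\gamma=\delta/(lm)$. If these factors are small enough, each product can be rescaled to the form $\gamma\,g_1(\sigma_1)\cdots g_m(\sigma_m)E_k$, with $g_i\in\fF$ and $\|g_i\|_\infty<1$. Thus $\delta I+Q-Q'$ is $\gamma$ times a sum of $lm$ expressions
\[
I+\prod_{i=1}^mg_i(\sigma_i)E_k
=\sum_{s\in\{-1,1\}^m}\ \prod_{i=1}^m\frac{1+s_ig_i(\sigma_i)}2\,\big(I+s_1\cdots s_mE_k\big).
\]
Each of them has the form \eqref{eq:prod}.
\end{proof}

\begin{Lemma}\label{lem:real}
If $Q_0$ is separable and $\Lambda[Q_0]$ is coercive, then $\Lambda[Q_0]$ has a realization with coefficients in $\fF$, consisting of the pair $(A,C)$ fed by finitely many switched delay lines.
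\end{Lemma}

\begin{proof}
Take $Q$ from Lemma~\ref{lem:kyp} and decompose it as in \eqref{eq:prod}. Let $\mathbf v=(\mathbf v_j)_j$ be a white noise with identity covariance, and put $\mathbf z_{j,0}=S_j^{1/2}\mathbf v_j$. Consider the system
\begin{align*}
\mathbf z_{j,i}(t+1)&=\sqrt{\varphi_{j,i}(\mu(t))}\,\mathbf z_{j,i-1}(t),\qquad 1\le i<m,\\
\mathbf x(t+1)&=A(\mu(t))\mathbf x(t)+\sum_j\sqrt{\varphi_{j,m}(\mu(t))}\,\mathbf z_{j,m-1}(t),\qquad \mathbf y(t)=C\mathbf x(t).
\end{align*}
It has the form \eqref{eq:sys}, with coefficients in $\fF$. It is stable, because $A$ is stable and the unforced delay lines empty in $m-1$ steps. Moreover $\mathbf x(t)=A(\mu(t-1))\mathbf x(t-1)+\bm\nu(t)$, where
\[
\bm\nu(t)=\sum_j\prod_{i=1}^m\sqrt{\varphi_{j,i}(\mu(t-m+i-1))}\;S_j^{1/2}\mathbf v_j(t-m).
\]
The vectors $\bm\nu(t)$ are uncorrelated and have covariances $Q(\mu^t)$. By \eqref{eq:LQ}, the output has covariance $\Lambda[Q]_\mu=\Lambda[Q_0]_\mu$.
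\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Necessity is Lemma~\ref{lem:nec}. Conversely, assume (C1)--(C3). Lemma~\ref{lem:indef} gives $\Lambda=\Lambda[Q_0]$ for a separable weight $Q_0$ and a stable pair of dimension $\dim\cO$ with entries in $\fF$. Lemma~\ref{lem:real} then gives the required realization.
\end{proof}

\subsection{Proof of Theorem \ref{thm:diff}}\label{app:diff}
\begin{proof}
The zero kernel is realizable, which proves one implication. For the other, Lemma~\ref{lem:nec} writes the two realizable kernels as $\Lambda[Q_1]$ and $\Lambda[Q_2]$, for stable pairs $(A_1,C_1)$ and $(A_2,C_2)$ and constant weights. Their difference is the kernel of the constant weight $\diag(Q_1,-Q_2)$ for the stable pair $(\diag(A_1,A_2),[\,C_1\ \ C_2\,])$. Apply Lemma~\ref{lem:real}, with $\fF$ the algebra of continuous functions.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

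\begin{proof}[Proof of part 1]
Put $\psi(z)=e^z-1-z\ge0$. Let $\Lambda^\delta_\mu$ be diagonal, with
\[
\Lambda^\delta_\mu(t,t)=\delta+\psi\big(\mu(t-2)-\mu(t-1)\big).
\]
This kernel is analytic and positive semidefinite, (C1) holds, and $\dim\cO=1$. A difference $\Gamma_p-\Gamma_{p'}$ has a constant entry at $(0,0)$, an entry in the span of $1$ and $e^{-\eta(0)}$ at $(1,1)$, and no other nonzero entry. So $\dim\cG\le4$. The rank in (C3) is at most $2$. For $\delta>0$ the kernel is coercive, and it is realizable by Theorem~\ref{thm:main}.

Both remaining claims follow if we rule out a sequence $\delta_j\ge0$ with $\delta_j\to0$ such that every $\Lambda^{\delta_j}$ has a realization of one fixed dimension $n$.

Consider a realization of $\Lambda^\delta$ of dimension $n$. Fix $\mu(r)$ for $r<-2$, and put $\sigma=\mu(-2)$ and $\tau=\mu(-1)$. Let $X(\sigma)$ be the covariance of $\mathbf x(-1)$. Computing the variance of $\mathbf y(0)$ gives $\delta+\psi(\sigma-\tau)=\tr(U(\sigma)V(\tau))$, where
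\[
U(\sigma)=\diag(X(\sigma),1)\succeq0,\qquad
V(\tau)=\diag\big(A(\tau)^TC^TCA(\tau),\ \|CK(\tau)\|^2+\|F\|^2\big)\succeq0 .
\]
Let $\mathcal A$ be the affine space of triples $(\xi,\zeta,U)\in\RR^2\times\mathbb S^{n+1}$ such that
\[
\tr(UV(\tau))=\delta+\zeta e^{-\tau}-1-\xi+\tau\qquad\text{for all }\tau\in[0,1].
\]
For $\xi\in[0,1]$ put $f(\xi)=\inf\{\zeta\mid(\xi,\zeta,U)\in\mathcal A\text{ for some }U\succeq0\}$. The triple $(\xi,e^\xi,U(\xi))$ belongs to $\mathcal A$. On the other hand, taking $\tau=\xi$ shows that $\delta+\zeta e^{-\xi}-1\ge0$ whenever $U\succeq0$. Hence
\begin{equation}\label{eq:squeeze}
(1-\delta)e^\xi\le f(\xi)\le e^\xi .
\end{equation}

The space $\mathcal A$ can be defined by a number of linear equations that depends only on $n$. Treat their coefficients as parameters and apply quantifier elimination over the reals \cite{BCR}. The graph of $f$ is then a Boolean combination of sign conditions on polynomials in $(\xi,\zeta)$, whose number and degrees are bounded in terms of $n$. A graph has empty interior, so at each of its points one of the nonzero polynomials in this list vanishes. Their product is a nonzero polynomial $q$, of degree bounded in terms of $n$, with $q(\xi,f(\xi))=0$ on $[0,1]$.

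Do this for each $\delta_j$, normalize the coefficient vectors, and pass to a convergent subsequence. By \eqref{eq:squeeze}, the limit is a nonzero polynomial with $q(\xi,e^\xi)=0$ on $[0,1]$. This is impossible, since the exponential function is not algebraic.
\end{proof}

\begin{proof}[Proof of part 2]
\emph{The kernels.}
Let $\PP=\{a,b,c\}$ and $\alpha(k)=2+\cos k\omega$. Let $W$ be the set of words $w=a^{k_1}b\cdots a^{k_r}b$ with $r\ge0$ and $k_i\ge0$. For such a word put $\beta(w)=\prod_i\alpha(k_i)$. Then $\beta$ is multiplicative on $W$, and $1\le\beta(w)\le3^{|w|}$. Define
\[
h_1(cw)=2^{-|w|}/\beta(w),\qquad h_2(cwc)=4^{-|w|}\beta(w),\qquad w\in W,
\]
and let $h_1$ and $h_2$ vanish on all other words. For a given $\mu$, let $H_i$ be the lower triangular matrix with entries $h_i(\mu[r,t))$, $r\le t$. Summing over diagonals gives $\|H_1\|\le2$ and $\|H_2\|\le4$. Therefore
\[
\Lambda^\omega_\mu=17I+H_1H_2^T+H_2H_1^T\succeq I .
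\]
The diagonal entries of this matrix equal $17$. Multiplicativity of $\beta$ gives
\begin{equation}\label{eq:omega}
\Lambda^\omega_\mu(t,s)=\gamma(\mu^s)\,h(\mu[s,t)),\qquad t>s .
\end{equation}
Here $h(w)=h_2(cw)$, while $\gamma(p)=8^{-|w|}$ if $p$ ends with $cw$ for some $w\in W$, and $\gamma(p)=0$ otherwise. The function $\gamma$ is continuous, so $\Lambda^\omega$ is a coercive kernel. It satisfies (C1).

\emph{The ranks.}
Each shift of $h$ is a multiple of $h$, of the indicator of $\epsilon$, or of $h(a^k\,\cdot)$ for some $k\ge1$. The last functions span at most three dimensions, because the sequences $l\mapsto\alpha(k+l)$ do. So $\dim\cO\le5$. By \eqref{eq:omega}, $\Gamma_p$ is an affine function of the two numbers $\gamma(p)$ and $\gamma(pb)$. So $\dim\cG\le3$.

Row $t$ of the strictly lower triangular part vanishes unless $\mu(t-1)=c$. In that case it depends only on the letters back to the preceding $c$, inclusive. Changing one letter thus affects at most two such rows, and the rank in (C3) is at most $4$.

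\emph{Rational $\omega/\pi$.}
Now $\alpha$ is periodic. Each shift of $h_1$ is a multiple of $h_1$ or of some $h_1(ca^k\,\cdot)$, and up to scalar factors there are finitely many of these. The shifts of $h_2$ are $h_2$, zero, and the shifts of $h$. So $h_1+h_2$ and $h_1-h_2$ are stable impulse responses. By Lemma~\ref{lem:hankel} and parallel connection,
\[
\Lambda^\omega=\big(17I+\tfrac12(H_1+H_2)(H_1+H_2)^T\big)-\tfrac12(H_1-H_2)(H_1-H_2)^T
\]
is a difference of realizable kernels. It is realizable by Theorem~\ref{thm:diff}.

\emph{Irrational $\omega/\pi$.}
Suppose that $\Lambda^\omega$ is realizable, and take the pair $(A,C)$ of Lemma~\ref{lem:nec}, of dimension $n$. Let $p$ end with $c$, and let $p'$ contain no $c$. Then $\Gamma_p-\Gamma_{p'}=\cK(X)$ for some $X$.

Fix $k\ge0$ and put $w=a^kb$. Evaluate this identity at a future beginning with $w^nc$, at the times $t=n(k+1)+1$ and $s=j(k+1)$. By \eqref{eq:omega},
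\[
CA_{w^nc}X(A_w^T)^jC^T=4^{-n(k+1)}\alpha(k)^n\Big(\frac{2^{-(k+1)}}{\alpha(k)}\Big)^j,\qquad 0\le j\le n .
\]
By the Cayley--Hamilton theorem, $2^{-(k+1)}/\alpha(k)$ is a root of the characteristic polynomial of $A_w$. Equivalently, $1/\alpha(k)$ is an eigenvalue of $2A(b)(2A(a))^k$. Write the characteristic polynomial of this last matrix as $z^n+\sum_{j=1}^n\theta_j(k)z^{n-j}$. Then
\[
\frac1{\alpha(k)}=-\sum_{j=1}^n\theta_j(k)\alpha(k)^{j-1}.
\]
Sequences satisfying a linear recurrence with constant coefficients form an algebra. It contains $\alpha$ and the entries of $(2A(a))^k$. Hence $1/\alpha(k)$ satisfies such a recurrence, with some characteristic polynomial $q\ne0$.

Finally,
\[
\frac1{2+\cos\vartheta}=\sum_{l\in\ZZ}d_le^{\mathrm il\vartheta},\qquad d_l=\frac{(\sqrt3-2)^{|l|}}{\sqrt3}\ne0 .
\]
The recurrence says that the continuous function $\sum_ld_l\,q(e^{\mathrm il\omega})e^{\mathrm il\vartheta}$ vanishes at $\vartheta=k\omega$ for all $k\ge0$. These points are dense modulo $2\pi$, so all its Fourier coefficients vanish. Thus $q$ has the infinitely many distinct roots $e^{\mathrm il\omega}$, a contradiction.
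\end{proof}

\end{document}
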